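\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\title{Ruling Out Maximal Causal Mechanisms Without Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal mechanism for a categorical variable turns one noise source into a sample from every interventional distribution, and so couples all of these distributions at once. Lorberbom et al.\ (2021) show that, with three outcomes, no mechanism couples every pair maximally. Their proof, and the shortest alternative we know, take a symmetric triple of distributions and show that three agreement events need more probability than is available. We give a four-sentence proof with no special triple and no such count. It invokes maximality twice, and it only asks whether events have probability zero. It applies directly to finite logits and to any number $K\ge 3$ of outcomes. The same argument rules out maximality on every nonempty open set of distributions.
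\end{abstract}

\section{Introduction}

In the framework of \citet{pearl}, a counterfactual is computed by changing an action while keeping the background noise fixed. Consider a patient who may improve, remain stable, or decline. Trials reveal the probabilities of these outcomes under each treatment, but they do not reveal how the outcomes of two treatments are related for one patient. A modeler must choose this relationship. One tempting choice is that any two treatments should give the same outcome as often as their probabilities permit, that is, every pair should be \emph{maximally coupled}.

\citet{lorberbom} show that the Gumbel-max mechanism of \citet{oberst} does not have this property. Their main theoretical result, Proposition~2 of their paper, is that no mechanism has it. The latter fact also appears in the coupling literature, with a short counting proof \citep{dzhafarov,angel,daliri}.

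In this work, we remove the counting. Under maximal coupling, a patient keeps their outcome when moved to a treatment that makes that outcome at least as likely. Now take a patient who improves under one treatment and declines under another. Under a third treatment that makes both of these outcomes more likely, this patient would have to improve and also decline.

We first recall the textbook description of maximal couplings and state the problem. Next, we use that description to determine when Gumbel-max is maximal. We then turn the argument above into a proof of the impossibility result, compare it with the earlier proofs, and extend it to open sets of distributions. The impossibility proof depends only on Lemma~\ref{lem:keep}.

\section{Background}

\paragraph{Couplings.}
A coupling of distributions $p$ and $r$ on $[K]=\{1,\dots,K\}$ is a pair of random variables $X\sim p$ and $Y\sim r$ on one probability space. It is \emph{maximal} if no other coupling has a larger value of $\P[X=Y]$. Throughout, inclusions between events are understood up to a set of probability zero.

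\begin{restatable}{lemma}{lemkeep}\label{lem:keep}
A coupling $(X,Y)$ of $p$ and $r$ is maximal iff, for each $a$, one of the events $\{X=a\}$ and $\{Y=a\}$ contains the other. In that case,
\begin{equation*}
p(a)\le r(a)\quad\Longrightarrow\quad \{X=a\}\subseteq\{Y=a\}.
\end{equation*}
\end{restatable}

This is a rewording of the standard identity $\P[X=Y=a]=\min(p(a),r(a))$, from which the earlier proofs also start. A proof is included in Appendix~\ref{app:keep}.

\paragraph{Gumbel-max couplings.}
Let $\gamma_1,\dots,\gamma_K$ be independent standard Gumbel variables. The Gumbel-max trick states that $X_p=\arg\max_k\,[\log p(k)+\gamma_k]$ has law $p$. Using one vector $\gamma$ for two distributions gives the \emph{Gumbel-max coupling} $(X_p,X_q)$.

\section{Problem Statement: Coupling Every Pair Maximally}

Let $\Delta$ be the set of strictly positive distributions on $[K]$, which are those described by finite logits. An \emph{implicit coupling} consists of a noise variable $u$ and a deterministic function $f$, measurable in $u$, such that
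\[
X_p=f(u,\log p)\quad\text{has law } p\qquad\text{for every } p\in\Delta .
\]
The noise is arbitrary, and we assume no regularity in $p$. The question is whether $(X_p,X_q)$ can be maximal for all $p,q\in\Delta$.

\paragraph{Zero probabilities.}
A mechanism that also accepts distributions with zeros can be restricted to $\Delta$. A negative answer on $\Delta$ therefore covers both conventions.

\paragraph{Two outcomes.}
For $K=2$ the answer is positive. Take $u$ uniform on $[0,1]$ and set $X_p=1$ iff $u\le p(1)$; the events in Lemma~\ref{lem:keep} are then nested. So the question concerns $K\ge3$.

\section{Limits of Implicit Couplings}

\subsection{When Gumbel-max Couplings Are Maximal}

\citet[Corollary~1]{lorberbom} characterize the pairs on which Gumbel-max fails by computing its agreement probabilities. Lemma~\ref{lem:keep} lets us skip this computation.

\begin{restatable}{proposition}{propgumbel}\label{prop:gumbel}
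The Gumbel-max coupling of $p,q\in\Delta$ is maximal iff the ratio $q(i)/p(i)$ takes at most two values.
\end{restatable}

The idea is that $\{X_p=i\}$ and $\{X_q=i\}$ are orthants, which are nested exactly when their corners are ordered. Appendix~\ref{app:gumbel} gives the proof and checks that this criterion is equivalent to theirs.

\subsection{No Implicit Coupling Is Always Maximal}\label{sec:main}

We now come to the main result.

\begin{proposition}[\citealp{lorberbom}, Proposition~2]\label{prop:main}
For $K\ge3$, no implicit coupling is maximal for every pair of distributions in $\Delta$.
\end{proposition}

\begin{proof}
Take any two distinct $p,q\in\Delta$ with all entries below $1/2$, such as the uniform distribution and a small perturbation of it. Since $X_p$ and $X_q$ have different laws, the event $\{X_p=a,\ X_q=b\}$ has positive probability for some $a\ne b$. Since $p(a)+q(b)<1$, some $r\in\Delta$ has $r(a)=p(a)$ and $r(b)=q(b)$: spread the remaining mass over the other outcomes. If $(X_p,X_r)$ and $(X_q,X_r)$ were both maximal, Lemma~\ref{lem:keep} would give $a=X_r=b$ almost surely on that event.
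\end{proof}

\paragraph{Relationship to the counting proof.}
The simplest earlier proof we know takes $p,q,r$ uniform on $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$ \citep[Example~1]{dzhafarov}. Maximality of all three pairs gives probability $1/2$ to each of
\[
\{X_p=X_q=2\},\qquad \{X_q=X_r=3\},\qquad \{X_r=X_p=1\}.
\]
These events are disjoint, and their probabilities sum to $3/2$. \citet{lorberbom} use the same triple and reach the contradiction through identities among six preimage sets. The triple has infinite logits. To work in $\Delta$ one perturbs it, for example by replacing the weights $(\frac12,\frac12,0)$ with $(\frac25,\frac25,\frac15)$, and checks that the sum still exceeds one.

That proof is already only a few lines long, so our saving is in its ingredients rather than its length:
\begin{enumerate}
\item \emph{No example has to be designed.} Any two distinct distributions with entries below $1/2$ will do, and finite logits need no separate treatment.
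\item \emph{Maximality is used twice instead of three times.} Nothing is assumed about how $p$ and $q$ are coupled. This is possible because $r$ is chosen after seeing where $X_p$ and $X_q$ disagree.
\item \emph{No agreement probabilities are evaluated or summed.} The contradiction is that one variable takes two values.
\end{enumerate}

\paragraph{Different mechanisms on the two sides.}
In our proof, $r$ only occurs as the second member of a pair. We may therefore replace $X_r$ with the output $Y_r$ of a second mechanism that shares the noise, and change nothing else. This covers constructions such as Gadget~1 of \citet{lorberbom}, which reads the noise differently for the observed and the counterfactual sample.

\subsection{Impossibility on Open Sets}

Because the argument does not count, it still has content when the marginals are wrong, or when there is no randomness at all. It also works locally.

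\begin{restatable}{proposition}{proplocal}\label{prop:local}
Let $K\ge3$, and let $S$ be a connected open subset of $\Delta$. Let $(X_p)_{p\in S}$ be $[K]$-valued random variables on one probability space, with arbitrary laws. Suppose that $\{X_p=a\}\subseteq\{X_r=a\}$ whenever $p,r\in S$ and $p(a)\le r(a)$. Then for all $p,q\in S$ we have $X_p=X_q$ almost surely.
\end{restatable}

The proof, in Appendix~\ref{app:local}, repeats that of Proposition~\ref{prop:main} with $r$ close to $p$ and $q$. Variables with different laws cannot be almost surely equal. Taking $S$ to be a small ball and applying Lemma~\ref{lem:keep}, we conclude that every implicit coupling has a non-maximal pair in every nonempty open subset of $\Delta$.

\section{Related Work}

The triple in Section~\ref{sec:main} appears in \citet{dzhafarov}, \citet{angel} and \citet{daliri}. Counting arguments of this kind also give quantitative results. With shared noise, distributions at total variation distance $\delta$ can be made to disagree with probability at most $2\delta/(1+\delta)$ \citep{kleinberg,holenstein}. \citet{bavarian} prove that this is optimal in the worst case, and \citet{angel} and \citet{daliri} give short proofs when $1/\delta$ is an integer. \citet[Section~3.1]{angel} also treat strictly positive perturbations of the triple, so Proposition~\ref{prop:main} is known for finite logits as well. Our contribution is its proof.

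\citet{moulton} compute the agreement probabilities of the Gumbel-max coupling, and the ``if'' direction of Proposition~\ref{prop:gumbel} is implicit in their Lemma~IV.2. Their Theorem~IV.4, on Pareto optimality, is the closest coupling argument to ours, in that it compares two given distributions with a third built from them. It then sums the probabilities of three disjoint events and uses induction.

The device of favoring two winners at once, so that a monotone rule must select both, is borrowed from social choice. It is familiar from arguments around the theorem of \citet{muller}. In apportionment, \citet{balinski} show that with three or more states one cannot in general require that a state never lose seats when its share of the population grows. The deterministic case of Proposition~\ref{prop:local} is a one-seat relative of that result.

\section{Discussion}

We have shown that the impossibility of maximal causal mechanisms follows from a single qualitative property of maximal couplings. This also sheds light on the counterfactual stability axiom of \citet{oberst}, which preserves an outcome when its probability does not fall \emph{relative to any other outcome}. Maximality would preserve it whenever its own probability does not fall. Gumbel-max satisfies the first requirement, while by Proposition~\ref{prop:local} the second forces a mechanism to ignore its input.

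One limitation is that our proof does not measure how far from maximal a mechanism must be. For sharp constants, the counting arguments cited above remain the appropriate tool.

\appendix

\section{Proof of the Description of Maximal Couplings}\label{app:keep}

\lemkeep*

\begin{proof}
Let $m(a)=\min(p(a),r(a))$. Every coupling has $\P[X=Y=a]\le m(a)$. All of these bounds are attained by the coupling
\[
\pi(x,y)=m(x)\,1_{x=y}+\frac{(p(x)-m(x))\,(r(y)-m(y))}{1-\sum_a m(a)},
\]
where the fraction is omitted if $p=r$. Hence a coupling is maximal iff $\P[X=Y=a]=m(a)$ for all $a$. Finally, the intersection of two events is as likely as the less likely one iff that event is contained in the other.
\end{proof}

\section{Proof of the Criterion for Gumbel-max Couplings}\label{app:gumbel}

\propgumbel*

\begin{proof}
Write $w_i=q(i)/p(i)$. Up to ties, which have probability zero,
\[
\{X_p=i\}=\Big\{\gamma_j-\gamma_i<\log\frac{p(i)}{p(j)}\ \text{ for all } j\ne i\Big\},
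\]
and likewise for $q$. The vector $(\gamma_j-\gamma_i)_{j\ne i}$ has a positive density on $\R^{K-1}$. So $\{X_p=i\}\subseteq\{X_q=i\}$ iff $p(i)/p(j)\le q(i)/q(j)$ for all $j$, that is, iff $w_i=\max_j w_j$. Symmetrically, the reverse inclusion holds iff $w_i=\min_j w_j$. By Lemma~\ref{lem:keep}, the coupling is maximal iff every $w_i$ is one of these two extremes.
\end{proof}

The criterion of \citet{lorberbom} for non-maximality is that, for some $i$,
\[
\max\Big(\sum_{j\ne i}s_j,\ \sum_{j\ne i}t_j\Big)<\sum_{j\ne i}\max(s_j,t_j),
\qquad\text{where } s_j=\frac{p(j)}{p(i)},\quad t_j=\frac{q(j)}{q(i)}.
\]
This inequality holds iff $s_j>t_j$ for some $j$ and $s_k<t_k$ for some $k$, which means $w_j<w_i<w_k$. The two criteria therefore agree.

\section{Proof of Impossibility on Open Sets}\label{app:local}

\proplocal*

\begin{proof}
Fix $q\in S$. Choose $\varepsilon>0$ such that $S$ contains every vector $p$ with $\sum_i p(i)=1$ and $\|p-q\|_\infty\le\varepsilon$, and let $p$ be any such vector. Given $a\ne b$, pick a third outcome $c$, and obtain $r$ from $q$ by moving mass $\varepsilon$ from $c$ to $a$. Then $r\in S$, $r(a)\ge p(a)$ and $r(b)=q(b)$, so
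\[
\{X_p=a,\ X_q=b\}\subseteq\{X_r=a\}\cap\{X_r=b\}=\emptyset .
\]
As this holds for all $a\ne b$, we have $X_p=X_q$ almost surely. Thus almost sure equality partitions $S$ into open classes. Since $S$ is connected, there is only one class.
\end{proof}

\end{document}
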